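# Lagrange Multipliers for Super Efficiency and the Geometry of the Constraint Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a Lagrange Multiplier Theorem for super efficient solutions of regular convex problems whose objective and constraint spaces are Hilbert spaces, one of them separable. The ordering cone need not have a bounded base. Infinitely many equality constraints are allowed, and inequality constraints enter through slack variables. Conversely, for a normal cone without a bounded base in Hilbert space, the theorem holds for a separable constraint space only if that space is isomorphic to a Hilbert space. In three further settings we show that the theorem holds exactly when the cone has a bounded base or the constraint space embeds in the objective space. These are normal cones in $l_p$ ($1<p<\infty$) with any separable constraint space, superreflexive Banach lattices with constraint space $l_2$, and all Banach lattices with constraint space $C[0,1]$.

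**Key words:** Super efficiency, convex vector optimization, Lagrange Multiplier Theorem, bounded base, Banach lattice, isomorphic embedding

Borwein and Zhuang introduced super efficiency in [B-Z 2] and proved a Lagrange Multiplier Theorem for it in [B-Z 1]. Their ordering cone must have a bounded base, which excludes the natural cones of $C[0,1]$ and of $l_p$ and $L_p$ for $p>1$. Their constraint cone must have interior, which excludes equality constraints. In this paper we ask when both hypotheses can be dropped.

For regular problems in Hilbert spaces, one of them separable, they can always be dropped (Theorem 8). With equality constraints the conclusion is exactly that of [B-Z 1]. With inequality constraints, positivity of the multiplier is replaced by a slack variable, and Example 3 shows that positivity cannot be kept. In other spaces the answer depends on the isomorphic type of the constraint space (Theorems 11, 13 and 14). For the natural cones we obtain the following.

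| Objective space | Separable constraint spaces for which the theorem holds |
|---|---|
| $l_2$, $L_2[0,1]$ | exactly those isomorphic to a Hilbert space |
| $l_p$, $1<p<\infty$ | exactly those isomorphic to a subspace of $l_p$ |
| $L_p[0,1]$, $1<p<\infty$ | at least the Hilbert spaces, but not $C[0,1]$ |
| $C[0,1]$, $l_\infty$, $L_\infty[0,1]$ | all |

The published operator multiplier theorems for super efficiency that we know, such as [B-Z 1] and [R-W 1], rest on scalarization by one functional. The version in [G-M 1], whose multiplier is a convex process, also assumes a bounded base. Optimality conditions without a bounded base, in terms of normal cones and coderivatives, appear in [Z-Y-T 1] and [B-M 1]. They do not supply an operator for which the solution is super efficient for the Lagrangian.

Our method is to study sublinear functions that are bounded below on the ordering cone. Related conditions occur in work on positively norming sets [S-T 1] and on lattice strict singularity [Ma 1]. Other borrowed ideas are credited where they are used.

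Throughout, $Y$ and $Z$ are real Banach spaces, and operators are linear and continuous. The ordering cone $S\neq\{0\}$ in $Y$ is closed, convex and pointed. We write $B$ for the closed unit ball, $A^+$ for the cone of continuous functionals that are non-negative on $A$, and
$$d(y):=\operatorname{dist}(y,-S).$$
The cone $S$ is *normal* if $d(s)\ge c\|s\|$ on $S$ for some $c>0$. It has a bounded base exactly when $0$ is not in the closed convex hull of its unit vectors. A Banach lattice is always ordered by its positive cone.

**Definition 1** ([B-Z 2]): A point $y_0$ of $A\subset Y$ is *super efficient*, written $y_0\in SE(A,S)$, if $\operatorname{cl}[\operatorname{cone}(A-y_0)]\cap(B-S)$ is bounded.

By homogeneity and continuity, this means that for some $M$
$$\|y-y_0\|\le M\,d(y-y_0)\quad\text{for all } y\in A. \tag{1}$$
For convex $A$ it is shown in [B-Z 2] to be equivalent to
$$Y^*=(A-y_0)^+-S^+. \tag{2}$$

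Let $C$ be a convex subset of a linear space, and let $P\subset Z$ be a convex cone, possibly $\{0\}$. Let $f:C\to Y$ be $S$-convex and $g:C\to Z$ be $P$-convex. We study
$$\text{(VMP)}\qquad \min{}_S\,\{f(x)\mid x\in F\},\qquad F:=\{x\in C\mid g(x)\le_P0\}.$$
As in [B-Z 1], $x_0\in F$ is a *super efficient solution* if $f(x_0)\in SE(f(F)+S,S)$. By (1), such solutions exist only when $S$ is normal.

We call (VMP) *regular* if there are $\delta,\rho>0$ such that, whenever $\|z\|\le\delta$, some $x\in C$ satisfies $g(x)\le_P z$ and $\|f(x)\|\le\rho$. Slater's condition implies regularity. By the Robinson–Ursescu theorem [Robinson 1], so does the condition $0\in\operatorname{int}(g(C)+P)$, provided $C$ is closed in a Banach space, $P$ is closed, and $f,g$ are continuous.

**Definition 2:** An operator $T:Z\to Y$ is a *multiplier* at $x_0\in F$ if $T[g(x_0)]=0$ and $f(x_0)\in SE(A_T,S)$, where
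$$A_T:=\{f(x)+T[g(x)+p]\mid x\in C,\ p\in P\}+S.$$
The *multiplier rule holds for* $(Y,S,Z)$ if every super efficient solution of every regular problem (VMP), with any $C,P,f,g$, has a multiplier.

Taking $p=-g(x)$ shows that a feasible point with a multiplier is a super efficient solution. Taking $p=0$ shows that it is also a super efficient solution of
$$\min{}_S\,\{f(x)+T[g(x)]\mid x\in C\}.$$
If $T(P)\subset S$, and in particular if $P=\{0\}$, the slack variable $p$ is redundant and Definition 2 is the conclusion of [B-Z 1, Theorem 6]. All our necessity proofs use only problems with $P=\{0\}$.

The multiplier constructed in [B-Z 1] is positive and has rank at most one. Neither property survives without a bounded base.

**Example 3:** Let $Y=l_2$, $S=l_2^+$ and $C=Z=\mathbb R\oplus l_2$. Put
$$P=\{(t,z)\mid \|z\|\le t\},\qquad f(t,z)=2te_1-z,\qquad g(t,z)=(-t,z).$$
Slater's condition holds, and $F=P$. If $(t,z)\in F$ and $v\in f(t,z)+S$, then $\|v^-\|\le t\le\|v^+\|=d(v)$. So $0$ is a super efficient solution. The same estimate shows that $T(t,z)=2te_1+z$ is a multiplier.

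If $T$ is compact, then $(f+Tg)(0,e_n)=-e_n+o(1)$, so $0$ is not super efficient for $f+Tg$. Every $T$ with $T(P)\subset S$ is compact, because $|T(0,z)|\le\|z\|\,T(1,0)$ and order intervals in $l_2$ are compact. ■

The following functions take the place of the scalarizing functional.

**Definition 4:** A *gauge* for $S$ is a sublinear function $N$ on $Y$ such that, for some $c>0$,
$$0\le N\le d\ \text{ on } Y,\qquad N(s)\ge c\|s\|\ \text{ for } s\in S.$$
A sublinear function $N$ *dominates* $Z$ if some operator $T$ from $Z$ into the domain of $N$ satisfies $N(Tz)\ge\|z\|$ for all $z$.

A gauge is Lipschitz, vanishes on $-S$, and is monotone. If $S$ is normal, $d$ itself is a gauge. For any gauge and any $L\ge0$,
$$N(-v)\le L\,d(v)\quad\Longrightarrow\quad\|v\|\le\Big(1+\frac{1+L}{c}\Big)d(v). \tag{3}$$
Indeed, for $s\in S$ we have $c\|s\|\le N(v+s)+N(-v)\le(1+L)\|v+s\|$. Now use $\|v\|\le\|v+s\|+\|s\|$ and take the infimum over $s$.

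**Proposition 5:** *The multiplier rule holds for $(Y,S,Z)$ if $S$ has a bounded base, or if every gauge for $S$ dominates $Z$.*

*Proof:* Let $x_0$ be a super efficient solution of a regular problem. Let $K$ be the cone generated by the convex set
$$\{(f(x)-f(x_0)+s,\ g(x)+p)\mid x\in C,\ s\in S,\ p\in P\}.$$
It suffices to find an operator $T$ and a constant $M'$ with
$$\|y+Tz\|\le M'd(y+Tz)\quad\text{for all }(y,z)\in K. \tag{4}$$
To see this, put $z_0=g(x_0)$ and note that $(0,\pm z_0)\in K$. If $z_0\ne0$, let $Q$ be a continuous projection of $Z$ with kernel $\mathbb Rz_0$. Then $(y,Qz)\in K$ whenever $(y,z)\in K$. So $TQ$ also satisfies (4), and it vanishes at $z_0$.

The cone $K_0:=\{y\mid(y,0)\in K\}$ is generated by $f(F)+S-f(x_0)$. Hence $S\subset K_0$, and $\|k\|\le Md(k)$ on $K_0$ for some $M$. For $s\in S$ and $k\in K_0$ this gives
$$\|s\|\le\|s+k\|+\|k\|\le(1+M)\|s+k\|.$$
Therefore $N:=\operatorname{dist}(\cdot,-K_0)$ is a gauge.

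By regularity there is $\kappa>0$ such that, for each $z$, some $y_z$ satisfies $(y_z,-z)\in K$ and $\|y_z\|\le\kappa\|z\|$. If $(y,z)\in K$, then $y+y_z\in K_0$. Thus
$$N(-y)\le\kappa\|z\|\quad\text{for all }(y,z)\in K. \tag{5}$$
Likewise, for $\phi\in K_0^+$, the sublinear function $z\mapsto\inf\{\phi(y)\mid(y,z)\in K\}$ has absolute value at most $\kappa\|\phi\|\|z\|$. A linear minorant $-\psi$ of this function satisfies
$$\|\psi\|\le\kappa\|\phi\|,\qquad \phi(y)+\psi(z)\ge0\quad\text{for all }(y,z)\in K. \tag{6}$$

Suppose that $S$ has a bounded base. We argue as in [B-Z 1]. Since $N$ is a gauge, the convex hull of the unit vectors of $S$ has positive distance from $-K_0$. Separation gives $\phi\in K_0^+$ with $\phi(s)\ge\|s\|$ on $S$. Take $\psi$ from (6), choose $s_0\in S$ with $\phi(s_0)=1$, and put $Tz=\psi(z)s_0$. Then $\phi(y+Tz)\ge0$ on $K$. Applying (3) to the gauge $\max(\phi,0)/\|\phi\|$, with $L=0$, gives (4).

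Suppose instead that $N$ dominates $Z$. Choose $T$ with $N(Tz)\ge(\kappa+1)\|z\|$. For $(y,z)\in K$ and $v=y+Tz$, inequality (5) gives
$$(\kappa+1)\|z\|\le N(v)+N(-y)\le d(v)+\kappa\|z\|.$$
So $\|z\|\le d(v)$. Hence $N(-v)\le N(-y)+\|Tz\|\le(\kappa+\|T\|)\,d(v)$, and (3) gives (4). ■

We must therefore pass from a lower estimate on a cone to a lower estimate on a whole subspace. The repeated blocking used for this is in the spirit of [James 1].

**Lemma 6:** *Let $1<p<\infty$, and let $N$ be a continuous sublinear function on $l_p$ with $N(s)\ge c\|s\|$ for all $s\ge0$, where $c>0$. Then $N$ dominates $l_p$.*

*Proof:* Let $N\le b\|\cdot\|$. By a *block sequence* we mean a sequence of non-negative unit vectors with finite successive supports. Call $\gamma>0$ *admissible* if there are block sequences $(u_n)$ and $(v_n)$ with
$$\limsup_n N(\gamma u_n-v_n)\le0.$$
The number $1$ is admissible. Since $c\gamma\le N(\gamma u_n)\le N(\gamma u_n-v_n)+b$, every admissible $\gamma$ is at most $b/c$.

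Suppose that $N$ does not dominate $l_p$, and put $\beta=2^{1-1/p}>1$. We show that $\beta\gamma$ is admissible whenever $\gamma$ is, which is a contradiction.

Pass to a subsequence so that $N(\gamma u_n-v_n)\le2^{-n}$, and fix $k$. By assumption, $N$ has no positive lower bound on the image of the unit sphere under the operator $(a_n)_{n\ge k}\mapsto\sum a_n(v_{2n}-v_{2n+1})$. So there is a finitely supported unit vector $(a_n)_{n\ge k}$ with
$$N\Big(\sum_{n\ge k}a_n(v_{2n}-v_{2n+1})\Big)<2^{-k}.$$
Put
$$x_k=\sum(a_n^+v_{2n}+a_n^-v_{2n+1}),\qquad y_k=\sum(a_n^-v_{2n}+a_n^+v_{2n+1}),$$
$$w_k=\sum(a_n^+u_{2n}+a_n^-u_{2n+1}).$$
These are non-negative unit vectors, and $N(x_k-y_k)<2^{-k}$. Sublinearity gives $N(\gamma w_k-x_k)\le\sum_{n\ge2k}2^{-n}$. Hence
$$N\big(\gamma w_k-\tfrac12(x_k+y_k)\big)\le N(\gamma w_k-x_k)+\tfrac12N(x_k-y_k)\le2^{1-2k}+2^{-k-1}.$$
The vectors $x_k$ and $y_k$ are disjoint, so $\beta(x_k+y_k)/2$ is a unit vector. Along a subsequence of the $k$, both $(w_k)$ and $(\beta(x_k+y_k)/2)$ are block sequences. Thus $\beta\gamma$ is admissible. ■

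**Lemma 7:** *If $Y$ is reflexive and $S$ has no bounded base, then $S$ contains a weakly null sequence of unit vectors. If $Y$ is $l_p$ with $1<p<\infty$, or $Y$ is a Hilbert space and $p=2$, then moreover every gauge for $S$ dominates $l_p$.*

*Proof:* The closed convex hull of the unit vectors of $S$ is weakly compact and contains $0$. Since $S$ is closed and pointed, $0$ is an extreme point of this hull. By Milman's theorem, $0$ is in the weak closure of the unit vectors of $S$. The Eberlein–Šmulian theorem supplies the sequence.

In the spaces named, a subsequence is equivalent to the unit vector basis of $l_p$. It defines an isomorphic embedding $V:l_p\to Y$ with $V(l_p^+)\subset S$. Apply Lemma 6 to $N\circ V$. ■

**Theorem 8:** *Let $Y$ and $Z$ be Hilbert spaces, at least one of them separable, and let (VMP) be regular. Then a feasible point is a super efficient solution if and only if it has a multiplier.*

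*Proof:* Sufficiency was noted after Definition 2. If $S$ has a bounded base or $Z$ is separable, necessity follows from Proposition 5 and Lemma 7.

In the remaining case $Y$ is separable and $S$ has no bounded base. Keep the notation of the proof of Proposition 5, and let $(s_j)$ be dense in $S$. Choose linear functionals $\phi_j\le N$ with $\phi_j(s_j)=N(s_j)$. Then $\phi_j\in K_0^+$ and $\|\phi_j\|\le1$. The function $N':=\max(0,\sup_j\phi_j)$ is at most $N$ and agrees with $N$ on $S$, so it is a gauge.

Take $\psi_j$ from (6), and let $\Pi$ be the orthogonal projection of $Z$ onto the closed span of the $\psi_j$. Then
$$N'(-y)\le\kappa\|\Pi z\|\quad\text{for all }(y,z)\in K.$$
By Lemma 7, $N'$ dominates the separable space $\Pi Z$. Repeat the last paragraph of the proof of Proposition 5 with $N'$ and $\Pi z$ in place of $N$ and $z$. This gives (4) for an operator of the form $T\Pi$. ■

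We turn to necessary conditions. They all come from one kind of test problem.

**Lemma 9:** *Suppose that the multiplier rule holds for $(Y,S,Z)$, and let $N$ be a gauge. Let unit vectors $s_\alpha\in S$, vectors $z_\alpha\in Z$ and numbers $\varepsilon_\alpha\ge0$ satisfy*
$$\Big\|\sum\lambda_\alpha s_\alpha\Big\|\le\sum\lambda_\alpha\varepsilon_\alpha+\Big\|\sum\lambda_\alpha z_\alpha\Big\| \tag{7}$$
*for all finitely supported $\lambda\ge0$. Then some operator $T:Z\to Y$ satisfies $\inf_\alpha\,[\varepsilon_\alpha+N(Tz_\alpha)]>0$.*

*Proof:* Taking the infimum over the same $\lambda$, define
$$h(y,z):=\inf_\lambda\Big\{N\Big(-y-\sum\lambda_\alpha s_\alpha\Big)+\sum\lambda_\alpha\varepsilon_\alpha+\Big\|z-\sum\lambda_\alpha z_\alpha\Big\|\Big\}.$$
This function is sublinear, and $0\le h(y,z)\le\|y\|+\|z\|$. By (7), $N(-y)\le h(y,0)$. Choose $a\in S$ with $N(a)=2$, and consider the regular convex problem
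$$C=Y\times Z,\qquad f(y,z)=y+h(y,z)a,\qquad g(y,z)=z,\qquad P=\{0\}.$$

Let $v=y+ta+s$, where $t=h(y,0)$ and $s\in S$. Then
$$2t=N(ta)\le N(v)+N(-y)\le d(v)+t.$$
So $N(-v)\le N(-y)\le t\le d(v)$. By (3), the origin is a super efficient solution. Let $T$ be a multiplier there, and let $M$ be the constant in (1) for $A_T$.

At the point $(y,z)=(-s_\alpha-Tz_\alpha,\ z_\alpha)$ we have $t:=h(y,z)\le\varepsilon_\alpha+N(Tz_\alpha)$. The value of $f+Tg$ at this point is $-s_\alpha+ta$. Hence $1-t\|a\|\le Mt\|a\|$, which bounds $t$ below by a positive number independent of $\alpha$. ■

Call a sequence $(Z_n)$ of non-zero separable subspaces of $Z$ *independent* if there is $D$ with $\|z_n\|\le D\|\sum_kz_k\|$ for all $n$ and all finite sums with $z_k\in Z_k$. We shall use the following property of the cone.

**(U)** There are unit vectors $s_n\in S$ and constants $r>1$ and $b$ such that $\|\sum\lambda_ns_n\|\le b\|\lambda\|_r$ for all finitely supported $\lambda$.

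In a superreflexive space every normalized basic sequence satisfies such an estimate [James 2]. By Lemma 7, every cone without a bounded base in such a space therefore has (U).

The next proof builds one test problem that works against all operators. Each choice along a tree determines the subspace in which the next choice is made, a coding device that goes back to [M-R 1].

**Proposition 10:** *Suppose that the multiplier rule holds for $(Y,S,Z)$ and that $S$ has (U). Let $N$ be a gauge, and let $(Z_n)$ be independent. Then there is an operator $T:Z\to Y$ for which the numbers*
$$\theta_n(T):=\inf\{N(Tz)\mid z\in Z_n,\ \|z\|=1\}$$
*do not tend to zero.*

*Proof:* We have $\|\lambda\|_r\le\|\lambda\|_1^{1/r}\|\lambda\|_\infty^{1-1/r}$. So for each $j\ge1$ there is $m_j>0$ with
$$\Big\|\sum\lambda_ns_n\Big\|\le2^{-j}\|\lambda\|_1+m_j\|\lambda\|_\infty. \tag{8}$$
Choose an integer $k_j\ge1$ with $m_j2^{-k_j}\le2^{-j}$, and put $R_j=2^jm_jD$.

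A *tree of type $j$* is a rooted tree whose leaves all have depth $k_j$ and whose other nodes each have a countable infinity of children. Take a countable infinity of disjoint trees of each type, and identify all their nodes with distinct positive integers. For each node $n$ that is not a leaf, label its children $n'$ with vectors $u(n')$ that form a dense subset of the unit sphere of $Z_n$.

For a leaf $\alpha$ of a tree of type $j$, let $s_\alpha$ be the vector of index $\alpha$ in (U). Put
$$\varepsilon_\alpha=2^{1-j},\qquad z_\alpha=R_j\sum u(n'),$$
where the sum runs over the nodes $n'$ on the path to $\alpha$, other than the root.

We verify (7). Let $\lambda\ge0$ be finitely supported on the leaves, and put $z=\sum\lambda_\alpha z_\alpha$. Write $\lambda(n)$ for the total mass of the leaves at or below $n$, and $\Lambda_j$ for the total mass in the trees of type $j$.

If $n$ is a non-leaf node in such a tree, the $Z_n$-component of $z$ is $R_j\sum\lambda(n')u(n')$, summed over the children of $n$. For each child $n'$, the triangle inequality shows that this component has norm at least $R_j(2\lambda(n')-\lambda(n))$. By independence,
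$$\lambda(n')\le\frac{\lambda(n)}2+\frac{D\|z\|}{2R_j}.$$
Iterating from the root gives $\lambda_\alpha\le2^{-k_j}\Lambda_j+D\|z\|/R_j$ for every leaf of type $j$. By (8),
$$\Big\|\sum_{\alpha\text{ of type }j}\lambda_\alpha s_\alpha\Big\|\le2^{1-j}\Lambda_j+2^{-j}\|z\|.$$
Summing over $j$ proves (7).

Let $T$ be given by Lemma 9, and suppose that $\theta_n(T)\to0$. For each $j$, some tree of type $j$ has $\theta_n(T)<2^{-j}/(k_jR_j)$ at all its nodes. Descend this tree, always choosing a child with $N(Tu(n'))<2^{-j}/(k_jR_j)$. The leaf reached satisfies $\varepsilon_\alpha+N(Tz_\alpha)\le3\cdot2^{-j}$. Since $j$ is arbitrary, this contradicts Lemma 9. ■

In particular, suppose that $S$ has (U) and that $Z$ is separable and contains an independent sequence of isomorphic copies of itself. Then the multiplier rule holds *if and only if* every gauge dominates $Z$. For objective space $l_p$ we obtain a criterion valid for every separable $Z$.

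**Theorem 11:** *Let $Y$ be a Hilbert space or $l_p$ with $1<p<\infty$. Let $S$ be normal and $Z$ be separable. The multiplier rule holds for $(Y,S,Z)$ if and only if $S$ has a bounded base or $Z$ is isomorphic to a subspace of $Y$.*

*Proof:* Put $p=2$ in the Hilbert case. Sufficiency follows from Proposition 5 and Lemma 7. For necessity we use two known results.

(a) A separable Banach space whose finite dimensional subspaces embed in $l_p$ with uniformly bounded distortion is isomorphic to a subspace of $L_p[0,1]$ ([L-P 1]).

(b) Let $p\ne2$. A subspace of $L_p[0,1]$ embeds in $l_p$ if, for some $k$, each of its normalized weakly null sequences has a subsequence $k$-equivalent to the unit vector basis of $l_p$ ([J-O 1] for $p>2$, [Johnson 1] for $p<2$).

Suppose that the rule holds and that $S$ has no bounded base. For a subspace $E$ of $Z$ put
$$\Delta(E):=\inf\{\|V\|\mid V:E\to l_p,\ \|Vz\|\ge\|z\|\text{ on }E\},$$
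with $\inf\emptyset=\infty$. For the gauge $N=d$ we have $\theta_n(T)\le\|T\|/\Delta(Z_n)$. By Proposition 10,
$$\text{no independent sequence satisfies }\Delta(Z_n)\to\infty. \tag{9}$$

Assume that $\Delta$ is unbounded on the finite dimensional subspaces of $Z$. The same then holds inside every closed subspace of finite codimension, since such a subspace has a finite dimensional complement and $l_p\oplus l_p\cong l_p$.

Choose $\eta_n>0$ with $\prod(1+\eta_n)\le2$. Given finite dimensional $Z_1,\dots,Z_n$, finitely many functionals almost norm their sum. Their common kernel $Z'$ can thus be made to satisfy
$$\|x\|\le(1+\eta_n)\|x+z\|\quad\text{for }x\in Z_1+\dots+Z_n,\ z\in Z'.$$
Choose a finite dimensional $Z_{n+1}\subset Z'$ with $\Delta(Z_{n+1})>n$. The resulting sequence is independent with $D=4$, contrary to (9). By (a) we may therefore regard $Z$ as a subspace of $L_p[0,1]$. This finishes the case $p=2$.

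Let $p\neq2$, and suppose that $Z$ does not embed in $l_p$. By (b), for each $n$ there is a normalized weakly null sequence $(z^n_i)_i$ in $Z$ with no subsequence $n$-equivalent to the basis of $l_p$. By a gliding hump argument, pass to subsequences so that the whole family $(z^n_i)_{n,i}$, suitably enumerated, is equivalent to a block basis of the Haar system. The family is then unconditional, so the closed spans $Z_n$ of the sequences $(z_i^n)_i$ are independent.

If $V:Z_n\to l_p$ satisfies $\|z\|\le\|Vz\|\le t\|z\|$, then along a subsequence
$$\tfrac12\|a\|_p\le\Big\|\sum_i a_iVz^n_i\Big\|\le2t\|a\|_p.$$
That subsequence of $(z^n_i)_i$ is $4t^2$-equivalent to the basis of $l_p$. Hence $4\Delta(Z_n)^2\ge n$, again contrary to (9). ■

In $L_p[0,1]$ with $p\ne2$, disjoint vectors do not span a Hilbert space, so Hilbert constraint spaces require another argument. It uses truncated Rademacher sums. Stopping and truncation arguments of this kind are applied to narrow operators in [M-P-R-S 1].

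**Lemma 12:** *Let $\mu$ be a non-atomic probability measure and $2\le r<\infty$. Let $N$ be a continuous monotone sublinear function on $L_r(\mu)$ such that $N(1_A)/\mu(A)\to\infty$ as $\mu(A)\downarrow0$. Then $N$ dominates $l_2$.*

*Proof:* Let $N\le b\|\cdot\|_r$, and let $(\sigma_n)$ be independent symmetric signs. Fix $m\in(0,1)$ such that
$$N(1_A)>4(b+2)\mu(A)\quad\text{whenever } 0<\mu(A)\le2m.$$
Let $U$ be the set of functions $u$ of finitely many $\sigma_n$ with $0\le u\le1$ and $\int u=m$. Put
$$\Phi(u):=N(u)+\int u(1-u),\qquad\Phi_0:=\inf_U\Phi.$$
Monotonicity and the constant function $m$ give $0\le\Phi_0\le(b+1)m$.

Let $u\in U$ satisfy $\Phi(u)\le\Phi_0+m$, and put $w=u(1-u)$. We claim that $\int w\ge m/4$. Otherwise let $A=\{u>1/2\}$. The integral of $u$ off $A$ is at most $2\int w<m/2$, so $m/2\le\mu(A)\le2m$. Then $N(u)\ge N(1_A)/2>(b+2)m$, a contradiction. In particular, $\int w^2\ge m^2/16$.

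Suppose that $u$ depends only on $\sigma_1,\dots,\sigma_k$. For a finitely supported unit vector $a\in l_2$, put $\xi=\sum a_n\sigma_{k+n}$. Let $0<\delta\le1/3$, and let $\eta$ be $\delta\xi$ truncated to $[-1,1]$. Pointwise,
$$|\eta-\delta\xi|\le|\delta\xi|^3,\qquad \eta^2\ge(\delta\xi)^2-(\delta\xi)^4.$$
Khintchine's inequality and $\int\xi^4\le3$ give
$$\|\eta-\delta\xi\|_r\le b_r\delta^3,\qquad\int\eta^2\ge\delta^2/2,$$
where $b_r$ depends only on $r$.

The variable $\eta$ has mean zero and is independent of $u$, and $w\le\min(u,1-u)$. Hence $u':=u+w\eta$ belongs to $U$, and
$$\int u'(1-u')=\int u(1-u)-\int w^2\int\eta^2.$$
It follows that
$$\Phi_0\le\Phi(u')\le\Phi(u)+\delta N(w\xi)+bb_r\delta^3-m^2\delta^2/32.$$
First fix $\delta$ with $bb_r\delta\le m^2/128$. Then fix $u$ with $\Phi(u)\le\Phi_0+m^2\delta^2/128$. We obtain $N(w\xi)\ge m^2\delta/64$ for every such $a$. The map $a\mapsto w\sum a_n\sigma_{k+n}$ is bounded from $l_2$ to $L_r(\mu)$, and a multiple of it is the required operator. ■

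**Theorem 13:** *Let $Y$ be a superreflexive Banach lattice. The multiplier rule holds for $(Y,S,l_2)$ if and only if $S$ has a bounded base or $Y$ contains a subspace isomorphic to $l_2$.*

*Proof:* Suppose that the rule holds and that $S$ has no bounded base. Apply Proposition 10 with $N=d$ and mutually orthogonal infinite dimensional closed subspaces $Z_n$. Some $\theta_n(T)$ is positive, so $T$ embeds that $Z_n$ in $Y$.

For the converse, let $Y$ contain $l_2$. By Proposition 5 it suffices to show that each gauge $N$ dominates $l_2$. Being reflexive, $Y$ has order continuous norm.

If $Y$ is purely atomic, its atoms form an unconditional basis, possibly uncountable. A gliding hump argument gives a disjoint sequence $(y_n)$ equivalent to the basis of $l_2$. Then $Ve_n=|y_n|$ defines a positive isomorphic embedding of $l_2$, and Lemma 6 applies to $N\circ V$.

Otherwise $Y$ has a non-zero atomless band with a weak unit. By [L-T 1, Theorem 1.b.14], this band can be identified with an ideal of $L_1(\mu)$ containing $L_\infty(\mu)$, with continuous inclusions, where $\mu$ is a non-atomic probability measure. The unit ball of the band is weakly compact in $L_1(\mu)$, hence uniformly integrable. Therefore
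$$\|1_A\|_Y/\mu(A)\to\infty\quad\text{as }\mu(A)\downarrow0. \tag{10}$$

A superreflexive lattice satisfies a lower $q$-estimate for some $q<\infty$ [L-T 1, Section 1.f]. So there is $L$ with $\sum\|1_{A_i}\|_Y^q\le L$ for all disjoint families $(A_i)$. A maximal disjoint family of sets with $\|1_A\|_Y^q>2L\mu(A)$ has a union of measure at most $1/2$. Every measurable subset $A$ of the complement $\Omega_0$ satisfies $\|1_A\|_Y^q\le2L\mu(A)$.

Fix $r>\max(q,2)$. If $u$ is supported in $\Omega_0$ and $\|u\|_r\le1$, then
$$\|u\|_Y\le\|1\|_Y+\sum_{k\ge0}2^{k+1}\|1_{\{|u|>2^k\}}\|_Y\le\|1\|_Y+\sum_{k\ge0}2^{k+1}(2L\,2^{-kr})^{1/q}<\infty.$$
Thus $L_r(\Omega_0)$ is continuously included in $Y$. Normalize $\mu$ on $\Omega_0$. By (10), the restriction of $N$ to $L_r(\Omega_0)$ satisfies the hypotheses of Lemma 12. ■

We next determine the Banach lattices for which every separable constraint space is allowed.

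**Theorem 14:** *For a Banach lattice $Y$ the following are equivalent.*

(i) *The multiplier rule holds for $(Y,S,Z)$ for every separable $Z$.*

(ii) *The multiplier rule holds for $(Y,S,C[0,1])$.*

(iii) *$S$ has a bounded base, or $Y$ contains a subspace isomorphic to $C[0,1]$.*

*Proof:* We use two known results.

(a) A Banach lattice that contains $c_0$ or $C[0,1]$ as a subspace contains it as a sublattice, up to lattice isomorphism. This is classical for $c_0$, and is [A-M-R-T 1, Theorem A] for $C[0,1]$.

(b) If $Y$ does not contain $c_0$, every operator $T:C[0,1]\to Y$ is weakly compact [D-U 1, Chapter VI]. Consequently there is a finite positive measure $\mu$ such that, for each $\varepsilon>0$ and a suitable $b_\varepsilon$,
$$\|Tz\|\le\varepsilon\|z\|+b_\varepsilon\int|z|\,d\mu\quad\text{for all } z$$
([D-J-T 1, Theorem 15.2]).

Clearly (i) implies (ii). Assume (ii), and suppose that $S$ has no bounded base. We first show that $Y$ contains $c_0$.

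Choose countably many unit vectors $s_\alpha\in S$ with $0$ in their closed convex hull, and let $Y_0$ be their closed span. Consider the restrictions to $Y_0$ of the positive functionals of norm at most one. They form a convex, weak\* compact, metrizable set. Map the Cantor set continuously onto this set and interpolate linearly on the gaps. This gives a weak\* continuous surjection $t\mapsto\omega_t$ from $[0,1]$.

The operator $J:Y_0\to C[0,1]$ given by $(Jy)(t)=\omega_t(y)$ satisfies $Js\ge0$ and $\|Js\|=\|s\|$ for $s\in S\cap Y_0$. So (7) holds with $z_\alpha=Js_\alpha$ and $\varepsilon_\alpha=0$. Lemma 9 gives $T$ and $\eta>0$ with $\|TJs_\alpha\|\ge\eta$ for all $\alpha$. If $Y$ did not contain $c_0$, then (b) with $\varepsilon=\eta/2$ would give $\inf_\alpha\int Js_\alpha\,d\mu>0$. This contradicts the choice of the $s_\alpha$.

Thus $Y$ contains $c_0$, and (a) shows that $S$ has (U). Let $(I_n)$ be disjoint non-empty open subintervals of $[0,1]$, and let $Z_n$ consist of the continuous functions vanishing off $I_n$. These subspaces are independent, and each contains a copy of $C[0,1]$. By Proposition 10, one of them embeds in $Y$. This proves (iii).

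Finally assume (iii). By Proposition 5 and (a), it suffices to treat the case where there is a positive isomorphic embedding $V:C[0,1]\to Y$. Let $N$ be a gauge, and put
$$\rho:=\inf\{N(Vu)\mid u\ge0,\ \|u\|=1\}>0.$$
Choose such a $u$ with $N(Vu)<9\rho/8$, and an open interval $I$ on which $u\ge3/4$.

For separable $Z$ there is a linear isometry $E:Z\to C[0,1]$ such that $Ez$ vanishes off $I$ and $\max Ez=\|z\|$. To obtain it, place a Banach–Mazur embedding and its negative on two disjoint closed subintervals of $I$, and interpolate linearly.

If $\|z\|=1/2$, then $u+Ez\ge0$ and $\|u+Ez\|\ge5/4$. Hence
$$N(VEz)\ge N(V(u+Ez))-N(Vu)\ge\rho/8.$$
So $N$ dominates $Z$, and Proposition 5 gives (i). ■

Outside the settings of Theorems 11, 13 and 14, an embedding of $Z$ in $Y$ need not suffice. Take the lattice $Y=l_1\oplus_\infty l_2$ and $Z=l_1$. The gauge $N(x,y)=\max\{\sum_i x_i,\ \|y^+\|\}$ does not dominate $l_1$, since $l_1$ does not embed in $\mathbb R\oplus l_2$. By the criterion after Proposition 10, the rule fails. We leave open the case $Y=Z=L_p[0,1]$ with $1<p<\infty$, $p\ne2$, and the case of two non-separable Hilbert spaces.

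We end with the saddle point form of these results. The single weight of [B-Z 1, Theorem 7] is replaced by a family of weights whose scalar multipliers depend linearly on the weight.

**Theorem 15:** *Let (VMP) be regular, and let the multiplier rule hold for $(Y,S,Z)$. A feasible point $x_0$ is a super efficient solution if and only if there is an operator $T:Z\to Y$ with the following property. For each $\phi_0\in Y^*$ there is $\phi\in S^+\cap(\phi_0+S^+)$ such that $\phi\circ T\in P^+$ and $(x_0,\phi\circ T)$ is a saddle point on $C\times P^+$ of*
$$L_\phi(x,\psi):=\phi[f(x)]+\psi[g(x)].$$

*Proof:* Let $x_0$ be a super efficient solution and $T$ a multiplier. The set $A_T$ is a linear image of the convex set $\{(f(x)+s,\ g(x)+p)\}$, so it is convex. By (2), each $\phi_0+S^+$ contains some $\phi\in(A_T-f(x_0))^+$.

Taking $x=x_0$ in the definition of $A_T$ gives $\phi\in S^+$ and $\phi\circ T\in P^+$. Taking $p=0$ gives $L_\phi(x_0,\phi\circ T)\le L_\phi(x,\phi\circ T)$ on $C$. The other saddle point inequality holds because $\psi[g(x_0)]\le0=\phi(T[g(x_0)])$ for $\psi\in P^+$.

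Conversely, each such saddle point gives, for $x\in F$,
$$\phi[f(x_0)]=L_\phi(x_0,0)\le L_\phi(x,\phi\circ T)\le\phi[f(x)].$$
Thus $\phi\in(f(F)+S-f(x_0))^+$. By (2), $x_0$ is a super efficient solution. ■
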